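\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\Pf}{\Pi_{\mathrm f}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\WF}{WF}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Partial null-controllability of systems of mixed type]{Partial null-controllability of evolution systems of mixed type with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study partial null-controllability, by a control distributed in an open set, for constant-coefficient systems that are polynomial in the Dirichlet Laplacian of a compact manifold or in the space derivative on the circle. Every such system that is well posed in the sense of Petrovskii is admitted, so hyperbolic, dispersive, parabolic and ordinary equations may be coupled. Under the geometric control condition, with the usual finite-order contact assumption at the boundary, we prove that a modewise Kalman condition and an explicit inequality between the time and the regularity of the data are sufficient. They are also necessary, up to the critical time and to rays that graze the control set. The minimal time can decrease when the data become smoother, and it can be shorter than the geometric control time of the fastest wave.
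\end{abstract}

\maketitle
\tableofcontents

\textbf{AMS Subject Classification}: 93B05, 93B07, 93B60, 35M30

\section{Introduction and problem statement}

A control problem is called partial when only some components of the state have to reach the target. Such problems arise when an equation of higher order, or one with memory, is rewritten as a first-order system, and when only one of several interacting fields is of interest. For ordinary differential equations they are decided by a rank condition. For partial differential equations one also wants to know how much time and how much regularity are needed, and what is gained by leaving the other components free.

We work in either of two settings.
\begin{itemize}
\item[(a)] $M$ is a smooth compact connected Riemannian manifold, with or without boundary, $\Delta$ is its Dirichlet Laplacian, $\Lambda=\sqrt{-\Delta}$, and $A(\mu)$ is an $n\times n$ matrix of even polynomials.
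\item[(b)] $M=\R/2\pi\mathbb Z$, $\Lambda=-i\partial_\theta$, and $A(\mu)$ is any $n\times n$ matrix of polynomials.
\end{itemize}
Let $(e_k)$ be an orthonormal basis of $L^2(M)$ with $\Lambda e_k=\mu_ke_k$ and $|\mu_k|$ nondecreasing. Denote by $\HH^s$ the space of complex scalar or vector series $f=\sum f_ke_k$ with $\|f\|_s^2=\sum\langle\mu_k\rangle^{2s}|f_k|^2<\infty$, where $\langle\mu\rangle=(1+\mu^2)^{1/2}$. We write $\|f\|=\|f\|_0$, $\HH^\infty=\bigcap\HH^s$ and $\HH^{-\infty}=\bigcup\HH^s$.

Consider the system
\begin{equation}\label{sys}
\dot x(t)=A(\Lambda)x(t)+B1_\omega u(t),\qquad x(0)=x_0,\qquad y(t)=Px(t).
\end{equation}
Here $B$ is a constant $n\times m$ matrix, $P$ is a constant $p\times n$ matrix of rank $p$, and $\omega$ is a nonempty open subset of the interior of $M$ with $\overline\omega\ne M$. Put $\omega_T=(0,T)\times\omega$. We assume:
\begin{itemize}
\item[(I)] (Petrovskii's condition) there is $\gamma\ge1$ such that $\re\lambda\le\gamma-1$ for every eigenvalue $\lambda$ of $A(\mu)$ and every real $\mu$;
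\item[(II)] the data are measured in the scale $X^s=W(\Lambda)\HH^s$, where the matrix $W(\mu)$ is meromorphic at $\mu=\infty$, is invertible at every $\mu_k$, and satisfies $\sup_k|W(\mu_k)^{-1}e^{tA(\mu_k)}W(\mu_k)|<\infty$ for each $t>0$;
\item[(III)] no geodesic has a contact of infinite order with $\partial M$.
\end{itemize}
By (I), Duhamel's formula defines $x(t)\in\HH^{-\infty}$ for $x_0\in\HH^{-\infty}$ and $u\in L^2(\omega_T)$. Condition (II) says that the free evolution preserves $X^s$. A suitable $W$ always exists (Section \ref{s:gram}), and in the examples $X^0$ is the energy space.

\begin{definition}
System \eqref{sys} is \emph{partially null-controllable on $[0,T]$ in a space $X$} if for every $x_0\in X$ some $u\in L^2(\omega_T)$ gives $Px(T)=0$.
\end{definition}

The natural algebraic condition is
\begin{equation}\label{K}
\rank P[A(\mu_k)|B]=p\quad\text{for all }k,\qquad\text{where } [A|B]=(B,AB,\dots,A^{n-1}B).\tag{K}
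\end{equation}
Ammar Khodja, Chouly and Duprez \cite{ACD} proved that it characterizes partial null-controllability for heat equations with equal diffusions and constant couplings. Shklyar \cite{Sh} considered abstract triangular systems with a one-dimensional control. Under a summability hypothesis on the coupling he reduced the question to a moment problem, and he pointed to coupled equations of different structures as a field of application. That suggestion is our starting point.

For waves, Niu \cite{N} studied partial controllability of equations linked through a common control. Control of the displacement alone is familiar as shape controllability (see, for example, \cite{AE}), and control on a part of the domain is studied in \cite{DEZ}. Much more is known about complete controllability. We mention parabolic systems \cite{ABDG}, systems of waves \cite{DLL,LL,CLW}, thermoelasticity \cite{LZ}, and parabolic-transport systems on the circle \cite{BKL,KL}. The last three papers are the closest to ours. In \cite{BKL,KL} the minimal time is determined by the slowest velocity.

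The goal of this paper is a criterion for the whole class \eqref{sys}. Let $L$ and $\bar L$ be the suprema of the lengths of the segments of rays that avoid $\omega$ and $\overline\omega$, respectively. The inequality $L<\infty$ is the geometric control condition of \cite{BLR}, and it is automatic in dimension one. From $A,B,P,W$ we compute a nondecreasing step function $\kappa(s)\in[0,\infty]$. Roughly, it is the length of the shortest interval of velocities, containing $0$, that the control cannot do without. Our main result, Theorem \ref{T2}, states that
\begin{gather*}
\eqref{K},\ L<\infty,\ T\kappa(s)>L\ \Longrightarrow\ \text{partial null-controllability on $[0,T]$ in }X^s,\\
\text{partial null-controllability on $[0,T]$ in }X^s\ \Longrightarrow\ \eqref{K},\ T\kappa(s)\ge\bar L .
\end{gather*}
Thus, under \eqref{K} and if $L=\bar L<\infty$, the minimal time is $L/\kappa(s)$. The same space $X^s$ appears in both implications. When the free evolution smooths the output, \eqref{K} suffices for every $\omega$ and $T$ (Theorem \ref{T1}).

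The criterion reveals effects that are specific to the partial problem. Suppose that $L=\bar L<\infty$. A wave of speed $c_1$, coupled to a faster wave of speed $c_2$, has minimal time $L/c_1$ for data of finite energy and $L/(c_1+c_2)$ for data with four more derivatives. The temperature in a model of thermoelasticity has minimal time $L/2$. A heat equation with memory on the circle, which is never partially null-controllable, becomes so in any time when a third-order term is added.

Our sufficient conditions concern controls that depend on time and space; a single one ($m=1$) is allowed. The necessary conditions apply also to one-dimensional controls, as in \cite{Sh}, whose profile is supported in $\omega$.

The proof uses several known ideas: the spectral splitting of \cite{LZ,BKL}, propagation of singularities and compactness--uniqueness as in \cite{BLR}, the frequency cut-off argument of \cite{LR}, and the rescaling of time of \cite{Le}. The main obstacle is that the parabolic part of an adjoint solution may be exponentially large outside $\omega$, so that it cannot be discarded by pseudodifferential calculus. We remove it by operators that are exactly local in space and nonlocal in time (Lemma \ref{L:ann}).

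\section{Coupled evolution systems}

\subsection{Eigenvalues and eigenprojections}

By a \emph{germ} we mean a function meromorphic at $\mu=\infty$. For a matrix of germs put $E^*(\mu)=E(\bar\mu)^*$. The letters $C$ and $c_0$ denote positive constants.

For large complex $\mu$ the eigenvalues of $A(\mu)$ are given by convergent Puiseux series, which we call \emph{branches}. The following consequence of (I) is of a classical kind.

\begin{lemma}\label{L:br}
Every branch has one of the forms
\begin{align}
\lambda(\mu)&=i\phi(\mu)+O(1),\label{und}\\
\lambda(\mu)&=i\phi(\mu)+b\mu^q+o(|\mu|^q),\label{dam}
\end{align}
where $\phi$ is a real polynomial. In \eqref{dam}, $q\ge2$ is an even integer, $\re b<0$, and $\phi$ contains only powers higher than $q$.
\end{lemma}

\begin{proof}
Let $b\mu^q$ be the highest term with $q>0$ that is not an imaginary multiple of an integer power. If there is none, we have \eqref{und}. Otherwise continue the series through $l$ half-turns around infinity. It remains an eigenvalue, so (I) gives $\re(be^{i\pi lq})\le0$ for every integer $l$. If $q$ is not an even integer, these numbers have mean zero over a period, and hence they all vanish. Then $b$ is imaginary and $q$ is an integer, contrary to our choice. So $q$ is even and $\re b<0$.
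\end{proof}

We call the branches \eqref{und} \emph{undamped}, and the branches \eqref{dam} \emph{damped of order $q$}. Every branch is also of exactly one of three types:
\begin{itemize}
\item \emph{hyperbolic with velocity} $c\in\R$, if $\lambda=-ic\mu+O(1)$ (the value $c=0$ is allowed);
\item \emph{fast}, if $\lambda=ia\mu^d+\alpha\mu^{d-1}+o(|\mu|^{d-1})$ with an integer $d\ge2$, $a\in\R\setminus\{0\}$ and $\alpha\in\C$;
\item \emph{diffusive}, if \eqref{dam} holds with $\phi=0$.
\end{itemize}
A fast branch may be undamped, like $i\mu^2$, or damped, like $i\mu^3-\mu^2$.

Denote by $\Pi$, $\Pf$ and $\Pi_c$ the spectral projections of $A(\mu)$ for the undamped branches, the fast branches, and the hyperbolic branches with velocity $c$. They are algebraic and single-valued near infinity, so their entries are germs. For a compact interval $I\ni0$, possibly reduced to a point, put
\[
\Pi_I=\Pf+\sum_{c\notin I}\Pi_c .
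\]

Each argument below involves finitely many germs, and we fix $\mu_*$ large enough for all of them. A germ acts as a function of $\Lambda$ on the modes with $|\mu_k|\ge\mu_*$. On the other modes it acts as zero, except for $W$, which is given there. We often omit the argument $\Lambda$.

\subsection{The Gramian and the loss index}\label{s:gram}

The matrix
\[
G(\mu)=\int_0^\infty e^{-2\gamma t}e^{tA(\mu)}BB^*e^{tA^*(\mu)}\,dt,\qquad\mu\in\R,
\]
is the unique solution of a Lyapunov equation, so it is rational. Its range is $\Ran[A(\mu)|B]$. Symmetric Gaussian elimination reduces $G$ to a diagonal matrix of nonnegative rational functions, and each of these is the squared modulus of a rational function. Hence $G=RR^*$ with $R$ rational. Since $e^{tA}Ge^{tA^*}\le e^{2\gamma t}G$, the factor $R$ obtained for $B=\mathrm{Id}$ is a possible choice of $W$ for large $|\mu|$.

\begin{definition}\label{D:kappa}
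Put $E=W^*\Pi^*P^*$. The \emph{loss index} $\delta(I)$ is the infimum of the real numbers $s$ for which there is $C$ such that
\[
|E(\mu)v|\le C\mu^s|R^*(\mu)\Pi_I^*(\mu)P^*v|
\]
for all $v\in\C^p$ and all large $\mu>0$. Equivalently, $P\Pi WW^*\Pi^*P^*\le C^2\mu^{2s}P\Pi_IG\Pi_I^*P^*$. Further,
\[
\kappa(s)=\inf\{|I|:\ \delta(I)>s\}.
\]
In both cases $\inf\varnothing=+\infty$.
\end{definition}

Only the finitely many intervals whose endpoints are velocities or $0$ matter here. The next lemma shows how to compute $\delta(I)$.

\begin{lemma}\label{L:smith}
Let $E$ and $F$ be matrices of germs with the same number of columns. Either $E=YF$ for a bounded matrix of germs $Y$, or there is a vector of germs $v$ with $|Ev|\asymp1$ and $Fv=O(1/\mu)$.
\end{lemma}

\begin{proof}
The bounded germs form a discrete valuation ring. The Smith normal form therefore gives $F=UDV$, where $U$ and $U^{-1}$ are bounded, $V$ is invertible, and $D$ is a rectangular diagonal matrix with entries $1,\dots,1,0,\dots,0$. Suppose that $EV^{-1}$ has an unbounded column with index at most $\rank F$, or a nonzero column with larger index. Then we take for $v$ the corresponding column of $V^{-1}$, multiplied by a power of $\mu$. Otherwise $EV^{-1}=Y_0D$ with $Y_0$ bounded, and $E=Y_0U^{-1}F$.
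\end{proof}

Apply the lemma with $F=\mu^jR^*\Pi_I^*P^*$, where $j=\lfloor s\rfloor$. The first alternative gives $\delta(I)\le j$ and the second gives $\delta(I)\ge j+1$. Thus $\delta(I)\in\mathbb Z\cup\{\pm\infty\}$, and
\begin{align}
\delta(I)\le s&\ \Longrightarrow\ E=\mu^jYR^*\Pi_I^*P^*\text{ with $Y$ bounded},\label{alt1}\\
\delta(I)>s&\ \Longrightarrow\ |Ev|\asymp1,\ \ R^*\Pi_I^*P^*v=O(\mu^{-j-1})\text{ for some }v.\label{alt2}
\end{align}

\subsection{The adjoint system}

The branches of $A^*$ are the conjugates of those of $A$ and have the same types. Those with velocity $c$ have the form $ic\mu+O(1)$. In the proofs below, ``branch'' refers to $A^*$.

A \emph{solution} is a formal series $g(t)=\sum g_k(t)e_k$ such that $\det(\partial_t-A^*(\mu_k))g_k=0$ for all $k$. For $|\mu_k|\ge\mu_*$ the function $g_k$ is a combination of the functions $t^le^{\lambda(\mu_k)t}$, $l<n$. We call the coefficients \emph{amplitudes}. Keeping only the terms that belong to a given set of branches, we obtain the corresponding \emph{part} of $g$. With a formal series $\psi=\sum\psi_ke_k$, $\psi_k\in\C^p$, we associate the solution
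\[
g_\psi(t)=B^*e^{tA^*(\Lambda)}P^*\psi .
\]
Its amplitudes are obtained from $\psi_k$ by algebraic, hence polynomially bounded, matrices.

\begin{lemma}\label{L:exp}
Let $\prod_l(\partial_t-\lambda_l)f=0$, with at most $n$ factors.
\begin{enumerate}
\item[(i)] If $\re\lambda_l\le\gamma-1$ for all $l$, then $\int_0^\infty e^{-2\gamma t}|f|^2dt\le C_T\int_0^T|f|^2dt$.
\item[(ii)] If $|\lambda_l|\le\varrho$ for all $l$, then $\|f'\|_{L^2(J)}\le C\varrho\|f\|_{L^2(J)}$ on every interval $J$ of length at least $1/\varrho$.
\item[(iii)] If the $\lambda_l$ are the eigenvalues of $A^*(\mu)$, $|\mu|\ge\mu_*$, then the amplitudes of $f$ are at most $C|\mu|^C\|f\|_{L^2(0,|\mu|^{-N_0})}$, where $N_0=\deg A+1$.
\end{enumerate}
The constants do not depend on the $\lambda_l$, $\varrho$ or $\mu$.
\end{lemma}

\begin{proof}
(i) Let $n'$ be the number of factors and $h=T/n'$. The shift by $h$ acts on $(f(t),\dots,f(t+(n'-1)h))$ by the companion matrix of $\prod(z-e^{\lambda_lh})$. These matrices lie in a compact set on which the spectral radius is at most $e^{(\gamma-1)h}$. Their $j$th powers are therefore uniformly $O(e^{(\gamma-1/2)hj})$, and we sum over $j$.

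(ii), (iii) By scaling and compactness, $|f^{(l)}(t)|\le C\varrho^{l+1/2}\|f\|_{L^2(J)}$ for $l\le n$, $t\in J$ and $|J|=1/\varrho$. This gives (ii). For (iii) take $\varrho=|\mu|^{N_0}$ and solve the confluent Vandermonde system. Differences of distinct branches are nonzero Puiseux series, so its determinant is bounded below by a power of $|\mu|$.
\end{proof}

Put $\|\psi\|_{\mathrm w}=\|e^{-|\Lambda|^{5/3}}\psi\|$, and consider the following inequalities for finite sums $\psi$:
\begin{align}
\|E\psi\|_{-s}+\|\psi\|_{\mathrm w}&\le C\|g_\psi\|_{L^2(\omega_T)},\label{O1}\\
\|E\psi\|_{-s}&\le C\bigl(\|g_\psi\|_{L^2(\omega_T)}+\|\psi\|_{\mathrm w}\bigr).\label{O2}
\end{align}

\begin{lemma}\label{L:dual}
Inequality \eqref{O1} implies partial null-controllability on $[0,T]$ in $X^s$. This property in turn implies \eqref{K} and \eqref{O2}.
\end{lemma}

\begin{proof}
By the Hahn--Banach and uniform boundedness theorems, the property is equivalent to
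\begin{equation}\label{O}
\|W^*e^{TA^*}P^*\psi\|_{-s}\le C\|g_\psi\|_{L^2(\omega_T)} .
\end{equation}
Testing on one mode gives \eqref{K}, because $P^*$ is injective. The low modes and the damped branches contribute $O(\|\psi\|_{\mathrm w})$ to the left side, because $e^{TA}(\mathrm{Id}-\Pi)=O(e^{-c_0\mu^2})$.

It remains to show that $|W^*\Pi^*e^{TA^*}P^*v|\asymp|Ev|$ at the large $\mu_k$. Put $S=W^{-1}e^{TA}W$ and $\Pi'=W^{-1}\Pi W$. By (II), $S$ and $S\Pi'=S+o(1)$ are bounded. The eigenvalues of the restriction $S_0$ of $S$ to $\Ran\Pi'$ stay away from $0$, so $S_0^{-1}$ is bounded. Hence $S'=S_0^{-2}S\Pi'$ is bounded. The identities $Pe^{TA}\Pi W=P\Pi WS$ and $P\Pi W=Pe^{TA}\Pi WS'$ finish the proof.
\end{proof}

\section{The case $P\Pi=0$}

The identity $P\Pi=0$ means that the output sees only damped branches at high frequencies. The three lemmas of this section do not assume it, and they will be used again later.

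\subsection{Damped branches}

Let $\mathcal E$ be a set of damped branches, closed under continuation around infinity. Write a branch in $\mathcal E$ as $\mu=w^N$, $\lambda=\ell(w)$, where $\ell$ has a pole at $w=\infty$. For large $\zeta$ consider the product
\begin{equation}\label{prod}
\prod_{w:\ \ell(w)=\zeta}(\mu^2-w^{2N})
\end{equation}
over the large roots $w$. It is a polynomial in $\mu^2$. Its coefficients are single-valued and polynomially bounded, so they are meromorphic at $\zeta=\infty$. It vanishes at $\zeta=\lambda(\mu)$.

Multiply the $n$th powers of these products over $\mathcal E$, and divide by a high power of $\zeta$. We obtain a finite sum
\[
Q(\zeta,\mu)=\sum_jQ_j(\zeta)\mu^{2j},\qquad Q_j(\zeta)=\sum_{l\ge0}a_{jl}(-\zeta)^{-l-1}.
\]
If $\mathcal E$ is empty we take $Q=1/\zeta$. The functions $k_j(r)=\sum_la_{jl}r^l/l!$ are entire and of exponential type. Choose a smooth function $\vartheta$ equal to $1$ for $r\le T/8$ and to $0$ for $r\ge T/4$, and put
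\[
\QQ g(t)=\sum_j\int_0^{\infty}\vartheta(r)k_j(r)\Lambda^{2j}g(t+r)\,dr,\qquad
\widetilde Q(\zeta,\mu)=\sum_j\mu^{2j}\int_0^\infty\vartheta(r) k_j(r)e^{\zeta r}dr .
\]
Since $\Lambda^2=-\Delta$, the operator $\QQ$ is local in space. On a mode with frequency $\mu$ it maps $t^le^{\lambda t}$ to $\partial_\zeta^l(\widetilde Qe^{\zeta t})|_{\zeta=\lambda}$.

\begin{lemma}\label{L:ann}
For large $\zeta$ with $\re\zeta\le\gamma$ we have $\widetilde Q-Q=O(|\zeta|^{-\infty})\langle\mu\rangle^C$. The same holds for the $\zeta$-derivatives if $\re\zeta\le\gamma-1$. On the amplitudes that belong to $\mathcal E$, the operator $\QQ$ acts with norm $O(e^{-c_0\mu^2})$.
\end{lemma}

\begin{proof}
Integration by parts shows that $\int_0^\infty\vartheta k_je^{\zeta r}dr$ has the series $Q_j$ as its asymptotic expansion in the half-plane $\re\zeta\le\gamma$. Cauchy's estimates treat the derivatives.

When $-\re\zeta$ is large, $Q_j(\zeta)=\int_0^\infty k_je^{\zeta r}dr$. There $\widetilde Q-Q$ and its derivatives are $O(\langle\mu\rangle^Ce^{T\re\zeta/8})$. For $\lambda\in\mathcal E$ the function $Q(\cdot,\mu)$ has a zero of order at least $n$ at $\lambda(\mu)$, and $\re\lambda(\mu)\le-c_0\mu^2$. This proves the last statement.
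\end{proof}

Call a solution \emph{admissible} if its undamped amplitudes grow at most polynomially in $|\mu_k|$ and its damped amplitudes are $O(e^{2|\mu_k|^{7/4}})$. Such a solution is continuous for $t>0$ with values in some $\HH^{-N}$.

\begin{lemma}\label{L:damp}
If $g$ is admissible and $g\in L^2(\omega_T)$, then all its amplitudes are $O(e^{2|\mu_k|^{3/2}})$.
\end{lemma}

\begin{proof}
Fix $q$, and let $g^{(q)}$ be the part of $g$ that is damped of order $q$. Take for $\mathcal E$ the damped branches of all other orders, and put $z=\QQ g^{(q)}$.

Let $\lambda$ be damped of order $q$, and let $\mu$ be real and large. If $Q(\lambda(\mu),\mu)=0$, then by \eqref{prod} the number $\lambda(\mu)$ is the value at $\pm\mu$ of a branch in $\mathcal E$. This is impossible, since the real parts have different orders. So $Q(\lambda(\mu),\mu)$ is a nonzero Puiseux series. By Lemma \ref{L:ann}, $\QQ$ acts on the amplitudes of $g^{(q)}$ by triangular matrices which, together with their inverses, are polynomially bounded. It therefore suffices to show that the sum $a_k$ of the moduli of the amplitudes of $z_k$ is $O(e^{|\mu_k|^{3/2}})$.

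Let $g'$ be the damped part of $g$. Since $g-g'$ is bounded in some $\HH^{-N}$ on $[0,T]$, we have $\chi g'\in L^2(0,T;\HH^{-N})$ for all $\chi\in C_c^\infty(\omega)$. By Lemma \ref{L:ann}, $\QQ g'-z$ is smooth up to $t=0$. As $\QQ$ is local, after increasing $N$ we get $\chi z\in L^2(0,T/2;\HH^{-N})$. Fix such a $\chi\ne0$.

The spectral inequality \cite{JL,LZ} states that $\|f\|\le Ce^{C\nu}\|\chi f\|$ whenever $f$ is a sum of modes with $|\mu_k|\le\nu$. Together with $\|\chi f\|^2\le C\langle\nu\rangle^N\|f\|\,\|\chi f\|_{-N}$, it gives
\begin{equation}\label{spec}
\|f\|\le Ce^{C\nu}\|\chi f\|_{-N}.
\end{equation}
Next, for $t,\tau\in[0,T]$ and $\tau\ge|\mu_k|^{-N_0}$,
\[
|z_k(t)|\le Ca_ke^{-c_0|\mu_k|^qt},\qquad
a_k\le C|\mu_k|^Ce^{C_1|\mu_k|^q\tau}\|z_k\|_{L^2(\tau,2\tau)}.
\]
The second inequality is Lemma \ref{L:exp}(iii) applied to $z_k(\cdot+\tau)$.

Suppose first that $a_*=\sup_k a_ke^{-|\mu_k|^{3/2}}$ is finite. For large $k$ take $\tau=|\mu_k|^{3/2-q}/(4C_1)$ and $\nu=C_2|\mu_k|$, where $C_2\ge1$ and $c_0C_2^{q-3/2}\ge8C_1$. If $|\mu_l|>\nu$ and $t\ge\tau$, then $c_0|\mu_l|^qt\ge2|\mu_l|^{3/2}$. So these modes of $z(t)$ have total norm at most $Ca_*$. Applying \eqref{spec} to the remaining modes, we find
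\[
a_k\le Ce^{C|\mu_k|+|\mu_k|^{3/2}/4}\bigl(\|\chi z\|_{L^2(0,T/4;\HH^{-N})}+a_*\bigr).
\]
The factor in front is at most $\frac12e^{|\mu_k|^{3/2}}$ for $k\ge k_0$, where $k_0$ does not depend on $z$. Hence
\[
a_*\le\|\chi z\|_{L^2(0,T/4;\HH^{-N})}+2\max_{k<k_0}a_k .
\]
In general we apply this to $z(\cdot+\varepsilon)$, for which $a_*$ is finite, and let $\varepsilon\to0$.
\end{proof}

\subsection{Removal of the compact remainder}

The constraint that the adjoint datum lie in $\Ran P^*$ is not preserved by the evolution. We therefore apply the argument of \cite{BLR} with the Laplacian in place of the generator.

\begin{lemma}\label{L:cu}
Assume \eqref{K}. Let $S(\mu_k)$ be matrices with $p$ columns such that $|\Pi^*P^*v|\le C|\mu_k|^C|Sv|$ for $|\mu_k|\ge\mu_*$. Let $V_\pm$ be the spaces of formal series with the norms
\[
\|\psi\|_+=\|S\psi\|+\|\psi\|_{\mathrm w},\qquad
\|\psi\|_-=\|S\psi\|_{-2}+\|e^{-|\Lambda|^{7/4}}\psi\| .
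\]
Then $g_\psi$ is admissible for $\psi\in V_-$. Suppose that $S\psi\in L^2$ whenever $\psi\in V_-$ and $g_\psi\in L^2(\omega_T)$. Then $\|\psi\|_+\le C\|g_\psi\|_{L^2(\omega_T)}$ for all such $\psi$.
\end{lemma}

\begin{proof}
The undamped amplitudes of $g_\psi$ are at most $C|\mu_k|^C|S\psi_k|$, and the others are at most $C|\mu_k|^C|\psi_k|$. So $g_\psi$ is admissible, and $\psi\mapsto g_\psi$ is continuous from $V_-$ to $\mathcal D'(\omega_T)$.

Let $\psi\in V_-$ and $g_\psi\in L^2(\omega_T)$. By Lemma \ref{L:damp}, $(PGP^*\psi_k,\psi_k)=O(e^{4|\mu_k|^{3/2}})$. By \eqref{K} the rational matrix $PGP^*$ is invertible, so its inverse is polynomially bounded for large $|\mu|$. Hence $\|\psi\|_{\mathrm w}<\infty$, and $\psi\in V_+$. The closed graph theorem gives
\begin{equation}\label{rel}
\|\psi\|_+\le C\bigl(\|g_\psi\|_{L^2(\omega_T)}+\|\psi\|_-\bigr).
\end{equation}

The embedding $V_+\subset V_-$ is compact. Thus the space $\mathcal N$ of those $\psi\in V_-$ for which $g_\psi=0$ in $\omega_T$ is a finite-dimensional subspace of $V_+$. The local operator $\Lambda^2$ maps $V_+$ into $V_-$, so it preserves $\mathcal N$. If $\mathcal N\neq\{0\}$, it contains an eigenvector $\psi$ of $\Lambda^2$, which is a finite sum. By \eqref{spec}, $g_\psi$ vanishes on $(0,T)\times M$, contrary to \eqref{K}. So $\mathcal N=\{0\}$.

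Finally, suppose that $\|\psi^j\|_+=1$ and $g_{\psi^j}\to0$ in $L^2(\omega_T)$. A subsequence converges in $V_-$ to an element of $\mathcal N$, that is, to $0$. This contradicts \eqref{rel}.
\end{proof}

\begin{theorem}\label{T1}
Assume {\rm(I)}, {\rm(II)} and $P\Pi=0$. For arbitrary $\omega$, $T>0$ and $s\in\R$, system \eqref{sys} is partially null-controllable on $[0,T]$ in $X^s$ if and only if \eqref{K} holds.
\end{theorem}

\begin{proof}
Here $E=0$. Under \eqref{K}, Lemma \ref{L:cu} with $S=0$ gives \eqref{O1}. Lemma \ref{L:dual} now yields both implications.
\end{proof}

\section{The case $P\Pi\ne0$}

\subsection{Rays and wave front sets}

Let $\Sigma$ be the unit cosphere bundle of $M$, with covectors over $\partial M$ identified under reflection, and let $\pr:\Sigma\to M$ be the projection. In setting (a) let $\Phi_r$ be the generalized geodesic flow. By (III) it is a continuous flow on the compact space $\Sigma$. In setting (b) put $\Phi_r(\theta,\pm1)=(\theta-r,\pm1)$.

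A \emph{ray} is a curve $r\mapsto\pr\Phi_r\rho$. The numbers $L$ and $\bar L$ are the suprema of the lengths of the parameter intervals on which some ray avoids $\omega$ and $\overline\omega$, respectively. Thus $0<\bar L\le L\le\infty$. For example, $L=\bar L=2\max(a,\pi-b)$ if $M=[0,\pi]$ and $\omega=(a,b)$.

For $f\in\HH^{-\infty}$ the function $e^{ir\Lambda}f$ solves the wave equation with the Dirichlet condition. Let $\WF f\subset\Sigma$ be the section at $r=0$ of its wave front set up to the boundary. We use the following standard facts. A \emph{symbol} of order $j$ is a smooth function with $a^{(l)}(\mu)=O(\langle\mu\rangle^{j-l})$ for all $l$.
\begin{itemize}
\item[(W1)] $\WF f$ is closed, $\WF(f+f')\subset\WF f\cup\WF f'$, and $\WF f$ is empty exactly when $f\in\HH^\infty$. Over the interior of $M$ it is the usual wave front set. If $f$ has compact support in the interior, it has no points over $\partial M$.
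\item[(W2)] $\WF(e^{ir\Lambda}f)=\Phi_r\WF f$, and $\WF(a(\Lambda)f)\subset\WF f$ for every symbol $a$.
\item[(W3)] If $\pr\Phi_r\WF f$ misses $\overline\omega$ for all $r$ in a compact interval, then $r\mapsto e^{ir\Lambda}f|_\omega$ is smooth near this interval, with values in $L^2(\omega)$.
\item[(W4)] Let $\omega'\Subset\omega''$ be open subsets of the interior, and let $f\in\HH^{-N}$ vanish in $\omega''$. Then $\|e^{ir\Lambda}f\|_{C^l(\omega')}\le C_l\|f\|_{-N}$ for all $l$, uniformly for small $|r|$. Moreover, if $\beta_\nu$ is supported in $|\mu-\nu|\le C|\nu|^{1/3}$ and $\beta_\nu^{(l)}=O(|\nu|^{-l/3})$ for all $l$, then $\|\beta_\nu(\Lambda)f\|_{L^2(\omega')}=O(|\nu|^{-\infty})\|f\|_{-N}$.
\end{itemize}
Properties (W1)--(W3) express the Melrose--Sj\"ostrand theorem \cite{MS}, \cite[Section 18.3 and Theorem 24.5.3]{H}. For the second part of (W2), note that $a(\Lambda)$ acts on $e^{ir\Lambda}f$ as a convolution in $r$ whose kernel is a Schwartz function away from $0$.

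Property (W4) follows from finite speed of propagation, as in \cite{CGT}. In setting (a), cut the multiplier off near $\mu=0$, extend it evenly, and write it as an integral of $\cos r'\Lambda$. In setting (b), use translations. The contribution of small $|r'|$ vanishes in $\omega'$. The rest is a Schwartz function of $\Lambda$, whose seminorms are bounded in the first case and $O(|\nu|^{-\infty})$ in the second.

We say that $f\in\HH^{-\infty}$ is \emph{$L^2$ at} $\rho$ if $f=f^0+f^1$ with $f^0\in L^2$ and $\rho\notin\WF f^1$. By (W2), symbols of order $0$ preserve this property.

\begin{lemma}\label{L:mic}
{\rm(i)} Let $L<\infty$. If $f$ is $L^2$ at every point of $\Sigma$, then $f\in L^2$.

{\rm(ii)} Let $g\in C((0,T);\HH^{-N})$ and $g\in L^2(\omega_T)$. Suppose that $\pr\Phi_{ct_0}\rho\in\omega$, where $c\in\R$ and $0<t_0<T$. Then $\int\eta(t)e^{-ict\Lambda}g(t)\,dt$ is $L^2$ at $\rho$ for every smooth $\eta$ supported sufficiently near $t_0$.
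\end{lemma}

\begin{proof}
(i) Given $\rho$, write $f=f^0+f^1$ as above and choose $r$ with $\pr\Phi_r\rho\in\omega$. Take a pseudodifferential operator $D$ of order $0$, with kernel compactly supported in $\omega\times\omega$, that is microlocally the identity near $\Phi_r\rho$ and microlocally zero near $\Phi_r\WF f^1$. The operator $D_\rho=e^{-ir\Lambda}De^{ir\Lambda}$ is bounded on $L^2$, does not enlarge wave front sets, and satisfies $D_\rho f\in L^2$. Moreover, $1-D_\rho$ removes a fixed neighbourhood of $\rho$ from every wave front set.

Finitely many of these neighbourhoods cover $\Sigma$. Let $D_1,\dots,D_J$ be the corresponding operators. Then every term in
\[
f=(1-D_1)\cdots(1-D_J)f+\sum_{j}(1-D_1)\cdots(1-D_{j-1})D_jf
\]
belongs to $L^2$.

(ii) Let $\chi\in C_c^\infty(\omega)$ equal $1$ near $\pr\Phi_{ct_0}\rho$. The contribution of $\chi g$ is in $L^2$. If $f^1$ is the contribution of $(1-\chi)g$, then $e^{ict_0\Lambda}f^1$ is smooth near that point by (W4). Hence $\rho\notin\WF f^1$.
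\end{proof}

\subsection{Hyperbolic branches}

\begin{lemma}\label{L:hyp}
Let $g_\psi$ be admissible, with fast amplitudes of polynomial growth, and let $g_\psi\in L^2(\omega_T)$. If $\pr\Phi_{ct_0}\rho\in\omega$ for some $t_0\in(0,T)$, then $R^*\Pi_c^*P^*\psi$ is $L^2$ at $\rho$.
\end{lemma}

\begin{proof}
The function $e^{-ic\mu t}B^*e^{tA^*}\Pi_c^*P^*v$ solves a monic scalar differential equation whose characteristic roots $\lambda(\mu)-ic\mu$ have finite limits. The solutions of the limiting equation are analytic. Hence they are determined by their integrals against finitely many test functions $\eta_l$ supported near $t_0$. Put
\[
F_l(\mu)=\int\eta_l(t)e^{-ic\mu t}B^*e^{tA^*(\mu)}\Pi_c^*(\mu)P^*\,dt .
\]
These matrices are holomorphic and polynomially bounded for large complex $\mu$, so their entries are germs. By continuous dependence on the coefficients and Lemma \ref{L:exp}(i),
\[
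|R^*\Pi_c^*P^*v|^2=\int_0^\infty e^{-2\gamma t}|B^*e^{tA^*}\Pi_c^*P^*v|^2dt\le C\sum_l|F_lv|^2
\]
for large real $\mu$. Lemma \ref{L:smith} gives $R^*\Pi_c^*P^*=\sum Y_lF_l$ with bounded $Y_l$.

It remains to observe that $\int\eta_le^{-ict\Lambda}g_\psi\,dt-F_l\psi\in\HH^\infty$. Indeed, the diffusive part of $g_\psi$ is smooth for $t>0$. The fast branches and the other hyperbolic branches satisfy $|\lambda-ic\mu|\ge c_0|\mu|$, and for them we integrate by parts. By Lemma \ref{L:mic}(ii), each $F_l\psi$ is $L^2$ at $\rho$.
\end{proof}

\subsection{Fast branches}

A damped fast branch is significant only in a thin layer near $t=0$, where the diffusive part has not yet been smoothed. Here we need Lemma \ref{L:ann} again.

\begin{lemma}\label{L:fast}
Let $L<\infty$. Let $g$ be admissible, with fast amplitudes of polynomial growth, and let $g\in L^2(\omega_T)$. Then the fast part of $g$ belongs to $L^2((0,T/2)\times M)$.
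\end{lemma}

\begin{proof}
Fix a leading term $ia\mu^d$, and let $v$ be the part of $g$ formed by the branches with this leading term. Choose a real $\beta\in C_c^\infty(\R)$ with $\sum_{j\in\mathbb Z}\beta(\cdot-j)^2=1$. For $\nu=\sgn(j)|j|^{3/2}$ with $|j|$ large, put
\[
\beta_\nu(\mu)=\beta\bigl(\sgn(\mu)|\mu|^{2/3}-j\bigr),\qquad v^\nu=\beta_\nu(\Lambda)v .
\]
These functions $\beta_\nu$ are as in (W4). By compactness there is $\omega'\Subset\omega$ which every ray meets for some $r\in(0,L+1)$, and hence also for some $r\in(-L-1,0)$. We write $\|\cdot\|_U$ for the norm of $L^2((0,T/2)\times U)$.

\emph{Step 1.} We claim that, for large $|\nu|$,
\begin{equation}\label{st1}
\|v^\nu\|_M\le C\|v^\nu\|_{\omega'}.
\end{equation}
Put $b=ad\nu^{d-1}$ and write $v^\nu(t)=e^{i(a\nu^d-b\nu)t}e^{ibt\Lambda}z(|b|t)$. The modes of $z$ solve differential equations with characteristic roots
\[
\frac{\lambda(\mu_k)-ia\nu^d-ib(\mu_k-\nu)}{|b|}=\frac{\alpha\nu^{d-1}}{|b|}+o(1),
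\]
uniformly on the support of $\beta_\nu$, where $\alpha$ is the second coefficient of $\lambda$. For each sign of $\nu$ these roots have limits. Let $(\phi_l)$ be the fundamental system of the limiting equation, and let $(f^l)$ be the Cauchy data of $z$. Then, for $0\le r\le L+1$,
\[
\Bigl\|z(r)-\sum_l\phi_l(r)f^l\Bigr\|\le o(1)\sum_l\|f^l\| .
\]

On any interval there are test functions biorthogonal to the $\phi_l$. Apply Lemma \ref{L:mic} with these test functions, with $c=\pm1$, and with $\omega'$ and $L+1$ in place of $\omega$ and $T$. Together with the closed graph theorem it gives, for arbitrary $f^l\in L^2$,
\[
\sum_l\|f^l\|\le C\Bigl\|\sum_l\phi_l(r)e^{\pm ir\Lambda}f^l\Bigr\|_{L^2((0,L+1)\times\omega')}+C\sum_l\|f^l\|_{-1}.
\]
For our data the last term is absorbed. This proves the analogue of \eqref{st1} on the time interval $(0,(L+1)/|b|)$. The same argument applies to the time translates of $v^\nu$. Covering $(0,T/2)$ by subintervals of this length, with multiplicity at most two, we obtain \eqref{st1}.

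\emph{Step 2.} Let $\QQ$ be associated with the set of all diffusive branches. Consider the complex polydisc
\[
|\zeta-ia\nu^d|\le\varepsilon|\nu|^d,\qquad|\mu-\nu|\le\varepsilon|\nu|,
\]
where $\varepsilon$ is small and fixed. For a diffusive branch $\lambda\sim b'\mu^q$, the roots in \eqref{prod} satisfy $w^{Nq}\sim\zeta/b'$. Since $\re b'<0$ and $q$ is even, the argument of $w^{2N}$ stays away from $0$ modulo $2\pi$. So $|\mu^2-w^{2N}|\asymp|\nu|^2+|\nu|^{2d/q}$. Thus $|Q|\asymp|Q^\nu|$ in the polydisc, where $Q^\nu=Q(ia\nu^d,\nu)$, and $|Q^\nu|$ is comparable to a power of $|\nu|$.

Take $\eta\in C_c^\infty(0,1)$ with $\int\eta=1$, put $\tau=|\nu|^{1/2-d}$, and define
\[
\mathcal Ff(t)=\int\eta(r)e^{-ia\nu^d\tau r}f(t+\tau r)\,dr,\qquad
F(\zeta)=\int\eta(r)e^{(\zeta-ia\nu^d)\tau r}dr .
\]
If $\re\zeta\le\gamma$ and $|\zeta-ia\nu^d|\ge c_0|\nu|^d$, then $F$ and its derivatives are $O(|\nu|^{-\infty})$. Let
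\[
\mathcal M=(Q^\nu)^{-1}\mathcal F\QQ\beta_\nu(\Lambda),\qquad h=1_{\omega_T}g\in L^2(\R\times M).
\]
We make four observations.

1) By Lemma \ref{L:ann}, $\QQ(g-h)\in L^2(0,3T/4;\HH^{-N})$ for some $N$. This function vanishes in $\omega$, because $\QQ$ is local. By (W4), $\|\mathcal M(g-h)\|_{\omega'}=O(|\nu|^{-\infty})$.

2) For imaginary $\zeta$ and $\mu\in\operatorname{supp}\beta_\nu$ we have $|F\widetilde Q|\le C|Q^\nu|$. Inside the polydisc this follows from Lemma \ref{L:ann}, and outside it from the decay of $F$. By Plancherel's theorem, $\|\mathcal Mh\|_M\le C\|\beta_\nu(\Lambda)h\|_{L^2(\R\times M)}$.

3) We have $\|\mathcal M(g-v)\|_M=O(|\nu|^{-\infty})$. For the diffusive branches this follows from Lemma \ref{L:ann}. The other branches in $g-v$ have polynomially bounded amplitudes and satisfy $|\lambda-ia\nu^d|\ge c_0|\nu|^d$, so the decay of $F$ applies.

4) We have $\|\mathcal Mv-v^\nu\|_M\le o(1)\|v^\nu\|_M+O(|\nu|^{-\infty})$. To see this, first replace $\widetilde Q$ by $Q$, at the cost of $O(|\nu|^{-\infty})$. Then $\mathcal Mv$ is obtained by applying $(FQ/Q^\nu)(\partial_t,\mu_k)$ to each mode $v^\nu_k$. This mode lies in the space spanned by the functions $t^le^{\lambda t}$ of the branches under consideration, which we equip with the norm of $L^2(0,T/2)$. By Lemma \ref{L:exp}(ii), the operator $\partial_t-ia\nu^d$ has norm $O(|\nu|^{d-2/3})$ on this space. On the larger disc $|\zeta-ia\nu^d|\le|\nu|^{d-3/5}$ we have $F\to1$ uniformly, and also $Q/Q^\nu\to1$ by Cauchy's estimates in the polydisc. Cauchy's formula for functions of an operator gives the assertion.

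Adding the four estimates, we get
\[
\|v^\nu\|_{\omega'}\le C\|\beta_\nu(\Lambda)h\|_{L^2(\R\times M)}+o(1)\|v^\nu\|_M+O(|\nu|^{-\infty}).
\]
Insert this in \eqref{st1}, absorb the middle term, and sum the squares over $\nu$. It follows that $\|v\|_M<\infty$.
\end{proof}

\section{Partial controllability conditions}

\begin{theorem}\label{T2}
Assume {\rm(I)--(III)}, and let $T>0$ and $s\in\R$.
\begin{enumerate}
\item If \eqref{K} holds, $L<\infty$ and $T\kappa(s)>L$, then system \eqref{sys} is partially null-controllable on $[0,T]$ in $X^s$.
\item If system \eqref{sys} is partially null-controllable on $[0,T]$ in $X^s$, then \eqref{K} holds and $T\kappa(s)\ge\bar L$.
\end{enumerate}
In particular, if \eqref{K} holds and $L=\bar L<\infty$, then the infimum of the control times is $L/\kappa(s)\in[0,\infty]$.
\end{theorem}

\begin{proof}
(1) We apply Lemma \ref{L:cu} with
\[
S\psi=\bigl(\langle\Lambda\rangle^{-s}E\psi,\ R^*\Pf^*P^*\psi\bigr).
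\]
The required bound on $\Pi^*P^*$ holds because $W$ is invertible. Let $\psi\in V_-$ and $g_\psi\in L^2(\omega_T)$. Since $R^*\Pf^*P^*\psi\in\HH^{-2}$, the fast amplitudes of $g_\psi$ grow at most polynomially, by Lemma \ref{L:exp}(iii). Lemmas \ref{L:fast} and \ref{L:exp}(i) give $R^*\Pf^*P^*\psi\in L^2$.

Fix $\rho\in\Sigma$ and put
\[
I=\{0\}\cup\{c\in\R:\ \pr\Phi_{ct}\rho\notin\omega\text{ for all }t\in(0,T)\}.
\]
If $\pr\rho\in\omega$, then $I=\{0\}$. Otherwise $TI$ is the connected component of $0$ in the closed set $\{r:\pr\Phi_r\rho\notin\omega\}$. In both cases $I$ is a compact interval with $T|I|\le L$, and hence $\delta(I)\le s$. By \eqref{alt1},
\[
\langle\Lambda\rangle^{-s}E\psi=Y_0(\Lambda)\Bigl(R^*\Pf^*P^*\psi+\sum_{c\notin I}R^*\Pi_c^*P^*\psi\Bigr)
\]
with a symbol $Y_0$ of order $0$. By Lemma \ref{L:hyp} the right side is $L^2$ at $\rho$. Since $\rho$ was arbitrary, Lemma \ref{L:mic}(i) gives $S\psi\in L^2$. Lemma \ref{L:cu} now yields \eqref{O1}, and Lemma \ref{L:dual} applies.

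(2) By Lemma \ref{L:dual} we have \eqref{K} and \eqref{O2}. Suppose that $T|I|<\bar L$ and $\delta(I)>s$ for some $I$. The set
\[
\mathcal U=\{\rho\in\Sigma:\ \pr\Phi_r\rho\notin\overline\omega\text{ for all }r\in TI\}
\]
is nonempty and open, so it contains points over the interior of $M$. Put $j=\lfloor s\rfloor$. Choose a scalar $f\in\HH^{-j-1}\setminus\HH^{-s}$, compactly supported in the interior, with $\WF f\subset\mathcal U$. Take $v$ from \eqref{alt2} and $\vartheta\in C_c^\infty(\R)$ equal to $1$ near $0$, and put
\[
\psi^\varepsilon=\vartheta(\varepsilon\Lambda)v(\Lambda)f .
\]
As $\varepsilon\to0$, we have $\|E\psi^\varepsilon\|_{-s}\to\infty$, while $\|\psi^\varepsilon\|_{\mathrm w}$ is bounded. We show that $g_{\psi^\varepsilon}$ is bounded in $L^2(\omega_T)$, which contradicts \eqref{O2}.

The part of $g_{\psi^\varepsilon}$ that corresponds to $\Pi_I$ has norm at most $C\|R^*\Pi_I^*P^*\psi^\varepsilon\|\le C\|f\|_{-j-1}$ on all of $(0,T)\times M$. The rest is a finite sum of terms $a_{t,\varepsilon}(\Lambda)e^{ict\Lambda}f$ with $c\in I$, where we take $c=0$ for the diffusive branches. The symbols $a_{t,\varepsilon}$ form a bounded family of some finite order for $0\le t\le T$ and $0<\varepsilon<1$. Indeed, $\lambda-ic\mu$ is a symbol of order $0$ for a hyperbolic branch, and $|\lambda|\le-C\re\lambda$ for a diffusive one. Write
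\[
a_{t,\varepsilon}(\Lambda)e^{ict\Lambda}f=\frac1{2\pi}\int\widehat a_{t,\varepsilon}(r)e^{i(ct+r)\Lambda}f\,dr .
\]
Since $ct\in TI$, the contribution of a small neighbourhood of $r=0$ is bounded in $L^2(\omega)$ by (W3). The remainder is a bounded family of Schwartz functions of $\Lambda$ applied to $f$. This proves the theorem.
\end{proof}

The same proof describes which outputs can be reached exactly.

\begin{theorem}\label{T3}
Assume {\rm(I)} and {\rm(III)}. Let $V$ be a $p\times p$ matrix that is meromorphic at infinity and is defined and invertible at every $\mu_k$. Define $\kappa_V(s)$ as in Definition \ref{D:kappa} with $E=V^*$. If \eqref{K} holds, $L<\infty$ and $T\kappa_V(s)>L$, then every element of $V(\Lambda)\HH^s$ equals $Px(T)$ for $x_0=0$ and some $u\in L^2(\omega_T)$. Conversely, this property implies \eqref{K} and $T\kappa_V(s)\ge\bar L$.
\end{theorem}

\begin{proof}
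The property is equivalent to $\|V^*\psi\|_{-s}\le C\|g_\psi\|_{L^2(\omega_T)}$. This inequality follows from \eqref{O1}, and it implies \eqref{K} and \eqref{O2}. The proof of Theorem \ref{T2} used only that $E$ is a matrix of germs with $|\Pi^*P^*v|\le C|\mu|^C|Ev|$, and this is true for $E=V^*$.
\end{proof}

For smooth data only ranks matter.

\begin{corollary}\label{C1}
Let $\kappa_\infty$ be the least length of an interval $I\ni0$ for which
\[
\Ran P\Pi(\mu)\not\subset\Ran P\Pi_I(\mu)[A(\mu)|B]\quad\text{for large }\mu,
\]
with $\kappa_\infty=\infty$ if there is no such interval. Then Theorem \ref{T2} holds with $\HH^\infty$ and $\kappa_\infty$ in place of $X^s$ and $\kappa(s)$.
\end{corollary}

\begin{proof}
The displayed condition means that $\delta(I)=+\infty$. So $\kappa(s)=\kappa_\infty$ for large $s$. If all data in the Fr\'echet space $\HH^\infty$ can be controlled, then uniform boundedness gives \eqref{O} for all large $s$.
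\end{proof}

The two extreme cases behave in opposite ways. Complete controllability is governed by the slowest velocity, and the control of one component by the fastest ones.

\begin{corollary}\label{C2}
{\rm(i)} If $p=n$ and \eqref{K} holds, then $\kappa_\infty$ is the least modulus of a velocity, or $\infty$ if there are no hyperbolic branches.

{\rm(ii)} Let $p=1$ and $P\Pi\ne0$, and consider the poles of the transfer function $P(\zeta-A(\mu))^{-1}B$ for large $\mu$. If one of them is a fast branch, then $\kappa_\infty=\infty$. Otherwise $\kappa_\infty$ is the length of the convex hull of $0$ and the velocities of the hyperbolic poles.
\end{corollary}

\begin{proof}
In case (i), $\delta(I)<\infty$ exactly when $\Ran\Pi\subset\Ran\Pi_I$, that is, when $I$ contains no velocity. In case (ii), $\delta(I)<\infty$ exactly when $P\Pi_I[A|B]\ne0$, that is, when one of the branches in $\Pi_I$ is a pole.
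\end{proof}

Part (i) agrees with the time found for parabolic-transport systems in \cite{BKL,KL}.

In the examples we assume that $L=\bar L<\infty$. In each of them the branches in $\Pi_I$ are simple and have different leading terms. The normalized exponentials $e^{(\lambda-\gamma)t}$ are then asymptotically orthogonal in $L^2(0,\infty)$. So, if $r_\lambda$ is the residue of the transfer function at $\lambda$,
\begin{equation}\label{res}
|R^*\Pi_I^*P^*v|^2\asymp\sum_{\lambda\text{ in }\Pi_I}\frac{|r_\lambda^*v|^2}{\gamma-\re\lambda}.
\end{equation}

\subsection{Example 1}

In setting (a), let $0<c_1<c_2$ and consider
\[
y_{tt}-c_1^2\Delta y+z=1_\omega u,\qquad z_{tt}-c_2^2\Delta z+y=0 .
\]
We require $y(T)=y_t(T)=0$. The state is $(y,y_t,z,z_t)$, and $W=\diag(\mu^{-1},1,\mu^{-1},1)$ for large $\mu$, so that $X^0$ is the energy space. Condition \eqref{K} holds, since $PB$ and $PAB$ are independent. There are four hyperbolic branches, with velocities $\pm c_1$ and $\pm c_2$. The transfer function from $u$ to $y$ is
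\[
\frac{\zeta^2+c_2^2\mu^2}{(\zeta^2+c_1^2\mu^2)(\zeta^2+c_2^2\mu^2)-1}.
\]
In the output coordinates $(\mu y,y_t)$ we have $|Ev|=|v|$. In these coordinates the residue for the velocity $c$ has the limiting direction $(1,-ic)$. Its size is $\asymp1$ for $c=\pm c_1$ and $\asymp\mu^{-4}$ for $c=\pm c_2$.

Any two of the four directions are independent. By \eqref{res}, $\delta(I)=0$ if $I$ contains no velocity, $\delta(I)=4$ if it contains one or two, and $\delta(I)=\infty$ if it contains more. The minimal time in $X^s$ is therefore
\[
T_{\min}(s)=\begin{cases}\infty,&s<0,\\ L/c_1,&0\le s<4,\\ L/(c_1+c_2),&s\ge4.\end{cases}
\]
The last value is smaller than the geometric control time $L/c_2$ of the faster wave. The whole state cannot be controlled in a time less than $L/c_1$, however smooth the data are.

\subsection{Example 2}

In setting (a), consider a model of thermoelasticity of the kind studied in \cite{LZ}:
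\[
z_{tt}-\Delta z+\alpha\Delta y=1_\omega u,\qquad y_t-\Delta y+\alpha z_t=0,\qquad\alpha\in\R\setminus\{0\}.
\]
Only the temperature $y$ has to vanish at time $T$. The state is $(z,z_t,y)$, and $W=\diag(\mu^{-1},1,\mu^{-1})$ for large $\mu$. There is one diffusive branch, and there are two hyperbolic branches with velocities $\pm1$. The transfer function
\[
\frac{-\alpha\zeta}{(\zeta^2+\mu^2)(\zeta+\mu^2)+\alpha^2\mu^2\zeta}
\]
does not vanish identically for any $\mu$, so \eqref{K} holds. Both hyperbolic residues have size $\asymp\mu^{-2}$. So does $P\Pi W$, because $y=-\alpha z_t/(\lambda+\mu^2)$ on a hyperbolic eigenvector.

Thus $\delta(I)=\infty$ if $I\supset[-1,1]$, and $\delta(I)=0$ otherwise. For every $s\ge0$ the minimal time is $L/2$. Corollary \ref{C1} also shows that, if a whole ray avoids $\overline\omega$, the temperature cannot be controlled even for smooth data.

\subsection{Example 3}

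On the circle, consider an equation with exponential memory:
\[
y_t=y_{\theta\theta}-by_{\theta\theta\theta}+z+1_\omega u,\qquad z_t=y-z,\qquad b\in\R .
\]
The output is $y$ and $W=\mathrm{Id}$. Condition \eqref{K} holds, since $PB=1$. The branches are $\lambda_0=-1+o(1)$, which has velocity $0$, and $\lambda_1=ib\mu^3-\mu^2+o(1)$. We have $|P\Pi|\asymp|\lambda_1|^{-1}$ and $r_{\lambda_1}\to1$.

If $b=0$, then $\lambda_1$ is diffusive and $\Pi_I=0$ for all $I$. So $\kappa_\infty=0$, and the system is never partially null-controllable, even for smooth data. This is the known obstruction caused by memory; compare \cite{GI}.

If $b\ne0$, then $\lambda_1$ is fast, and \eqref{res} gives $\delta(I)=-2$ for all $I$. The system is then partially null-controllable in $X^s$ in every time if $s\ge-2$, and in no time if $s<-2$. It is never completely null-controllable, because of the velocity $0$.

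\section{Conclusion}

For systems \eqref{sys} satisfying (I)--(III) and the geometric control condition, partial null-controllability has been reduced to the rank condition \eqref{K} and finitely many loss indices, with minimal time $L/\kappa(s)$ when $L=\bar L$. The mechanism is that a singularity of the output carried by one branch can be cancelled by another. Fast branches are available for this at every point of the phase space, and hyperbolic branches wherever their rays have come from $\omega$ within the given time. Diffusive branches are not available outside $\overline\omega$.

Three cases are not decided here. The first is the range $\bar L\le T\kappa(s)\le L$, which reduces to the critical time when $L=\bar L$. The second is the case $L=\infty$ with $P\Pi\ne0$ and $\kappa(s)=\infty$, which includes the control of a single Schr\"odinger equation without geometric control. The third is sufficiency for one-dimensional controls, where the arithmetic of the spectrum also plays a part.

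\end{document}
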